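\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title{\textbf{A Dichotomy for Local Approximation of MDS on Bounded Arboricity Graphs with Finitely Many Forbidden Induced Subgraphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\alpha\ge 2$ and a finite set $\cF$ of graphs. We determine when minimum dominating set has a constant factor approximation in a constant number of LOCAL rounds on the graphs of arboricity at most $\alpha$ with no induced subgraph in $\cF$. This happens exactly when $\cF$ contains a \emph{hub forest}: a forest with a bipartition in which every vertex of one side has at most one neighbor of degree three or more. In that case the algorithm is deterministic. In every other case $\Omega(\log\Delta/\log\log\Delta)$ rounds are necessary, even with randomization. The tractable classes can contain all subdivided cliques, so they are not covered by the algorithms that rely on sparse shallow minors.
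\end{abstract}

\section{Introduction}

A set of vertices is dominating if every other vertex has a neighbor in it. The minimum dominating set (MDS) problem asks for a smallest such set. We study it in the LOCAL model, where the vertices have unique identifiers, exchange messages of arbitrary size with their neighbors in synchronous rounds, and compute without restriction. We write $n$ for the number of vertices and $\Delta$ for the maximum degree.

In general graphs, Kuhn, Moscibroda and Wattenhofer~\cite{KMW} proved that a constant factor approximation requires $\Omega(\log\Delta/\log\log\Delta)$ rounds as a function of $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds as a function of $n$.

On many sparse classes a constant number of rounds is enough. This was shown for planar graphs~\cite{LPW}, graphs of bounded genus~\cite{ASS}, graphs excluding a topological minor~\cite{CHWW} and classes of bounded expansion~\cite{KSV}. The broadest sparsity condition in this line is due to Heydt et al.~\cite{Heydt}. It asks for a bound on $\nabla_1$, the largest edge density obtainable by contracting disjoint stars in a subgraph. Recent work has found optimal or almost optimal ratios on several minor-closed classes~\cite{AS,ASW} and under a bound on $\nabla_1$~\cite{Picavet}.

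Graphs of bounded arboricity lie between these two situations. Lenzen and Wattenhofer~\cite{LW} gave a randomized constant factor approximation for them in $O(\log n)$ rounds, and Amiri~\cite{Amiri} gave a deterministic one. Dory, Ghaffari and Ilchi~\cite{DGI} reduced the number of rounds to $O(\log\Delta)$. They also showed that $\Omega(\log\Delta/\log\log\Delta)$ rounds are needed already at arboricity two. So constant round approximation stops being possible somewhere inside bounded arboricity, and we want to know where.

\subsubsection*{Subdivided Cliques Are Not the Obstruction}

Amiri~\cite{Amiri} observed that the analyses of constant round algorithms rest on contractions, and singled out the subdivided clique as the example on which they break down. Picavet~\cite{Picavet} recently asked which property has to be added to a bound on the arboricity (equivalently, on the maximum average degree), and suggested that a bound on $\nabla_1$ is part of the answer.

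Subdivision alone, however, does not make domination hard. If every edge of a graph is subdivided once, the original vertices form a $2$-approximation, since no vertex dominates more than two of them. Hardness appears when the original vertices can be dominated cheaply by a few additional vertices, which we call hubs. What is left is then a vertex cover problem, and this is how the reduction of~\cite{DGI} works. We show that, for classes given by finitely many forbidden induced subgraphs, this configuration is the only source of hardness within bounded arboricity.

Call a forest a \emph{hub forest} if it has a proper coloring in black and white in which every black vertex has at most one neighbor of degree at least three. Paths, once-subdivided trees and double stars are hub forests. A tree containing a path of four vertices of degree at least three is not.

\subsubsection*{Our Contribution and Earlier Techniques}

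\begin{theorem}\label{thm:main}
Let $\alpha\ge2$ and let $\cF$ be a finite set of nonempty graphs. Consider the graphs of arboricity at most $\alpha$ that have no induced subgraph in $\cF$.
\begin{enumerate}
\item If $\cF$ contains a hub forest, then a deterministic LOCAL algorithm computes a constant factor approximation of MDS on these graphs in a constant number of rounds. Both constants depend only on $\alpha$ and $\cF$.
\item Otherwise every constant factor approximation on these graphs, even a randomized one, needs $\Omega(\log\Delta/\log\log\Delta)$ rounds as a function of $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds as a function of $n$.
\end{enumerate}
\end{theorem}

In the second case the $O(\log\Delta)$ rounds of~\cite{DGI} are optimal up to a factor $\log\log\Delta$. In particular, none of these classes has an intermediate complexity such as $\Theta(\log^* n)$ or $\Theta(\log\log\Delta)$. The first case goes beyond bounded $\nabla_1$. For instance, the double star with two centers of degree three is a hub forest, and excluding it leaves all subdivided cliques in the class.

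If the graphs of $\cF$ are forbidden as subgraphs, no assumption on the arboricity is needed and the constants are small.

\begin{theorem}\label{thm:subgraph}
Let $\cF$ be a finite set of nonempty graphs, and consider all graphs with no subgraph in $\cF$. If $\cF$ contains a hub forest with $f$ vertices, then a deterministic LOCAL algorithm computes a $(16f+4)$-approximation of MDS on these graphs in $O(f)$ rounds. Otherwise the lower bounds of Theorem~\ref{thm:main} hold.
\end{theorem}

For double stars a ratio linear in $f$ is necessary. The hardness statements do not extend to all infinite sets $\cF$, because planar graphs contain every forest. For an arbitrary hereditary class of bounded arboricity, our criterion decides instead whether the graphs that look locally like its members are tractable (Corollary~\ref{cor:local}).

The algorithm behind Theorem~\ref{thm:main} uses no contractions. Every vertex computes a short list of nearby vertices. A vertex that is listed by all its neighbors joins the solution. We prove that for every vertex that remains undominated, the slightly enlarged lists of its possible dominators have a common member. This member acts as a leader and solves the part of the instance assigned to it. Since the lists are short, each vertex of an optimal solution is charged by few leaders.

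The lists are inspired by F\"uredi's delta-system method~\cite{Furedi} and by algebraic closure and free amalgamation in model theory; see~\cite{CSS} for algebraic closure in classes with forbidden subgraphs. Finding induced trees in graphs without large bicliques is the subject of~\cite{KP,SSS}. Solving clusters of small diameter separately is a standard device, used for example in~\cite{AS}. Our lower bound is an adaptation of known ideas. It combines a variant of the construction of~\cite{KMW}, the hubs of~\cite{DGI}, and lifts of high girth as in~\cite{CL}.

The closest classification that we know of is by Bonamy et al.~\cite{BDMM}. They characterize the sparse monotone classes in which the domination number is linear in the packing number. That boundary differs from ours: $2$-degenerate graphs have this property~\cite{BCGY}, and our hard instances are $2$-degenerate.

\section{Notation and Tools}

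Graphs are finite and simple unless stated otherwise. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $\gamma(G)$ for the size of an MDS. The arboricity is the least number of forests that cover the edges. If it is at most $\alpha$, then any $x$ vertices span at most $\alpha x$ edges. A class is hereditary if it is closed under induced subgraphs.

The output of a vertex after $\tau$ rounds is a function of its ball of radius $\tau$, with the identifiers and random bits in it. A randomized algorithm must always return a dominating set, and its ratio is measured in expectation. The lower bounds allow the vertices to know $n$ and $\Delta$. Our algorithms use neither, and they resolve arbitrary choices by identifiers.

We use a normal form for hub forests. Take disjoint stars, each with a center, its \emph{hub}, and at least one leaf. Call the leaves \emph{terminals}. Add vertices of degree two, called \emph{connectors}, each adjacent to two terminals. If the result is a tree, we call it a \emph{hub tree}. It is a hub forest, with the terminals colored black. The connectors arrange its stars in a tree, which we root at an arbitrary star.

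\begin{lemma}\label{lem:normal}
Every hub forest with $f\ge1$ vertices is an induced subgraph of a hub tree with at most $f$ stars and at most $4f$ vertices.
\end{lemma}
\begin{proof}
We may assume that isolated vertices are black. Black vertices become terminals, white vertices of degree at least three become hubs, and the other white vertices become connectors. Attach a new terminal to each connector of degree one. Then attach a new hub to each terminal that has none. Each original vertex accounts for at most one star and at most two new vertices. Finally, join the components by at most $f-1$ new connectors. No edge between original vertices was added.
\end{proof}

A \emph{pattern} is a graph $P$ with a preorder $\preceq$ on its vertices. We write $u\prec v$ if $u\preceq v$ and $v\not\preceq u$. An \emph{unfolding} of the pattern is built from one copy of $P$ by repeating the following step. Choose a copy $C$ that is already present and a vertex $v$ of $P$. Add a new copy of $P$, and identify its vertex $u$ with the vertex $u$ of $C$ for every $u\preceq v$. All its other vertices are new. We say that the new copy is \emph{glued to $C$ at $v$}. The edges of the unfolding are the edges of its copies. For example, every tree with at least one edge is an unfolding of an edge whose ends are incomparable.

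We also need two known results. The first is used only for the lower bound, and the second only for Corollary~\ref{cor:local}.

\begin{theorem}[Erd\H{o}s and Sachs~\cite{ES}]\label{thm:ES}
For all $d,g\ge3$ there is a $d$-regular graph of girth greater than $g$ with $d^{O(g)}$ vertices.
\end{theorem}

\begin{theorem}[Kierstead and Penrice~\cite{KP}; see also~\cite{SSS}]\label{thm:KP}
For every tree $T$ and every $t$, the graphs with no induced $T$ and no $K_{t,t}$ subgraph have bounded degeneracy, and hence bounded arboricity.
\end{theorem}

\section{Deterministic LOCAL Algorithms}

\subsection{Construction of the Lists}

A \emph{list assignment} $\Lambda$ gives every vertex $v$ a set $\Lambda(v)$ of vertices with $v\in\Lambda(v)$. It is \emph{bounded} if the sizes of the lists, and the distances from $v$ to the members of $\Lambda(v)$, are bounded by constants. The next lemma says that, in any small connected subgraph, the part that a vertex does not list can be duplicated freely.

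\begin{lemma}\label{lem:lists}
Fix positive integers $\alpha,p,q$. Let $G$ have arboricity at most $\alpha$, and let $\Lambda_0$ be a bounded list assignment. In a constant number of rounds one can deterministically compute a bounded list assignment $\Lambda$ with the following property. Every set $U$ of at most $p$ vertices such that $G[U]$ is connected has a preorder $\preceq$ for which
\begin{enumerate}
\item[(a)] for $u,v\in U$, if $u\in\Lambda_0(v)$ then $u\preceq v$, and if $u\preceq v$ then $u\in\Lambda(v)$;
\item[(b)] every unfolding of $(G[U],\preceq)$ with at most $q$ copies is isomorphic to an induced subgraph of~$G$.
\end{enumerate}
All constants depend only on $\alpha,p,q$ and the bounds for $\Lambda_0$.
\end{lemma}

\begin{proof}
By a \emph{tuple} we mean a sequence of at most $p$ distinct vertices that induces a connected subgraph. We compute increasing list assignments $\Lambda_0,\Lambda_1,\dots,\Lambda_S$, where $S=p^2q$, and return $\Lambda=\Lambda_S$. Let $L_s$ denote a constant bounding the list sizes of $\Lambda_s$. For a tuple $a$, define a relation on its positions by
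\[
\rho_s(a)=\{(j,i): a_j\in\Lambda_s(a_i)\}.
\]
The \emph{$s$-type} of $a$ consists of its length, the pairs of positions that hold adjacent vertices, and the relations $\rho_0(a),\dots,\rho_s(a)$.

\medskip\noindent\emph{Stage $s$.}
The \emph{span} of a tuple $a$ in this stage is $\bigcup_j\Lambda_{s-1}(a_j)$. It contains the entries of $a$ and has at most $pL_{s-1}$ members. Put
\[
m=pq^2(6\alpha+L_{s-1})+1 .
\]
Each vertex $v$ starts from $\Lambda_s(v)=\Lambda_{s-1}(v)$ and does the following for each position $i$. In a tuple $a$ with $a_i=v$, call the entries in $\Lambda_{s-1}(v)$ \emph{fixed} and the others \emph{free}. Put two such tuples in the same \emph{class} if they have the same $(s-1)$-type and the same fixed entries in the same positions.

From each class, $v$ greedily \emph{picks} a sequence of tuples whose sets of free entries are pairwise disjoint. It stops when it has picked $m$ tuples or cannot continue. A tuple without free entries is picked $m$ times. Then $v$ adds to $\Lambda_s(v)$
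\begin{itemize}
\item the spans of the tuples picked from the class, and
\item every vertex with more than $2\alpha$ neighbors in the set $Y$ of entries of these tuples.
\end{itemize}

If $x$ vertices outside $Y$ satisfy the second condition, then $2\alpha x\le\alpha(x+|Y|)$, so $x\le|Y|\le pm$. The number of classes at $v$ is bounded in terms of $p$, $s$ and $L_{s-1}$. Hence the new lists have bounded size. A stage takes $O(p)$ rounds and increases the distance bound by at most $p$.

We record two facts about a tuple $b$ with $\rho_s(b)=\rho_{s-1}(b)$.

First, for each position $i$, the vertex $b_i$ picks $m$ tuples from the class of $b$. Otherwise a free entry of $b$ would occur in a picked tuple. That entry would belong to $\Lambda_s(b_i)\setminus\Lambda_{s-1}(b_i)$, a contradiction.

Second, $\rho_s(b)$ is transitive. If $b_j\in\Lambda_{s-1}(b_i)$, then $b_j$ is an entry of every tuple that $b_i$ picks from the class of $b$. Therefore $\Lambda_{s-1}(b_j)\subseteq\Lambda_s(b_i)$.

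\medskip\noindent\emph{The preorder.}
Let $a$ be a tuple that enumerates $U$. The relation $\rho_s(a)$ is reflexive and increases with $s$, so it changes fewer than $p^2$ times. Hence there is an $s_0\le S-q$ with
\[
\rho_{s_0}(a)=\rho_{s_0+1}(a)=\dots=\rho_{s_0+q}(a).
\]
Let $\preceq$ be this relation, viewed both on positions and on $U$. It is a preorder by the second fact, and it satisfies (a).

\medskip\noindent\emph{Embedding an unfolding.}
Consider an unfolding with at most $q$ copies. Make each copy a child of the copy to which it was glued. This gives a rooted tree of depth less than $q$, which we embed one depth at a time. After depth $d$, let $X$ be the set of vertices used and let $s=s_0+q-d$. We maintain two invariants.
\begin{enumerate}
\item[(I1)] The embedding is an isomorphism from the union of the copies of depth at most $d$ to $G[X]$.
\item[(I2)] Each copy of depth $d$ is mapped to a tuple $b$ with the same $s$-type as $a$, and for each position $i$,
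\[
\Lambda_s(b_i)\cap X=\{b_j: j\preceq i\}.
\]
\end{enumerate}
For $d=0$ we map the root copy to $a$.

Suppose a copy of depth $d+1$ is glued at position $i$ to a copy embedded as $b$. Since $s>s_0$, we have $\rho_s(b)=\rho_{s-1}(b)$. So $b_i$ picked $m$ tuples from the class of $b$ in stage $s$. Map the new copy to a uniformly random one of them, $c$, independently for all copies of depth $d+1$. The tuple $c$ has the same $(s-1)$-type as $a$, and its fixed entries are $c_j=b_j$ for $j\preceq i$. Its span is contained in $\Lambda_s(b_i)$. By (I2),
\begin{equation}\label{eq:span}
\text{the span of $c$ meets $X$ exactly in the fixed entries of $c$.}
\end{equation}
In particular, its free entries lie outside $X$. We exclude three kinds of bad events, where $c'$ is the tuple chosen for another copy of depth $d+1$.
\begin{itemize}
\item A free entry of $c$ is adjacent to a vertex $x\in X$ that is not a fixed entry of $c$. By (I2), $x\notin\Lambda_s(b_i)$, so $x$ has at most $2\alpha$ neighbors among the entries of the $m$ picked tuples. Their sets of free entries are disjoint. For a given $x$, the probability is thus at most $2\alpha/m$.
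\item A free entry of $c$ lies in the span of $c'$. For every value of $c'$, the probability is at most $pL_{s-1}/m$.
\item A free entry of $c$ is adjacent to a free entry of $c'$. The possible free entries of the two tuples form a set of at most $2pm$ vertices, which spans at most $2\alpha pm$ edges. Each edge makes at most two of the $m^2$ pairs of choices bad. The probability is at most $4\alpha p/m$.
\end{itemize}
There are at most $q$ new copies, and $|X|\le pq$. The total probability is at most $pq^2(6\alpha+L_{s-1})/m<1$. Fix a choice in which no bad event occurs.

The free entries of the new tuples are then distinct and lie outside $X$. Every edge from one of them to a used vertex lies inside its own tuple, where adjacency is prescribed by the type. This gives (I1). By~\eqref{eq:span} and the absence of the second event, the only used vertices in the span of $c$ are its own entries. Since $\rho_{s-1}(c)$ is the relation $\preceq$, this gives (I2) and completes the proof of (b).
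\end{proof}

\subsection{The Algorithm and Its Analysis}

Let $G$ have arboricity at most $\alpha$ and no induced copy of a hub forest $F$. By Lemma~\ref{lem:normal} there is a hub tree $T$, depending only on $F$, that is not an induced subgraph of $G$. We run Algorithm~\ref{alg:mds} with $q=|V(T)|$.

\begin{algorithm}[ht]
\caption{Approximation of MDS for arboricity at most $\alpha$ and no induced $T$.}\label{alg:mds}
\begin{algorithmic}[1]
\STATE Apply Lemma~\ref{lem:lists} with $\Lambda_0(v)=\{v\}$ and $p=2$. Call the result $A$, and let the constant $L_A$ bound its list sizes.
\STATE Apply Lemma~\ref{lem:lists} with $\Lambda_0=A$ and $p=2L_A+1$. Call the result $\Lambda$, and put $\Lambda^*(v)=\bigcup_{w\in A(v)}\Lambda(w)$.
\STATE Let $D_0$ consist of the vertices $v$ such that $v\in\Lambda(z)$ for all $z\in N[v]$.
\STATE Each vertex $e$ not dominated by $D_0$ chooses a leader $c(e)\in\bigcap_{v\in N[e]}\Lambda^*(v)$.
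\STATE Each leader $c$ computes a smallest set $D_c\subseteq V(G)$ that dominates $\{e: c(e)=c\}$.
\STATE Output the union of $D_0$ and all sets $D_c$.
\end{algorithmic}
\end{algorithm}

The main task is to show that the intersection in line~4 is nonempty. We first note that line~1 orients the edges with bounded out-degree.

\begin{lemma}\label{lem:orient}
For every edge $uv$, we have $u\in A(v)$ or $v\in A(u)$.
\end{lemma}
\begin{proof}
Otherwise $u$ and $v$ are incomparable in the preorder that Lemma~\ref{lem:lists} gives for $\{u,v\}$. Then $T$ is an unfolding with $q-1$ copies, and hence an induced subgraph of $G$.
\end{proof}

For $r\ge2$, the \emph{spider} $S_r$ is the following pattern, with indices modulo $r$. Its vertices are $e$, $v_1,\dots,v_r$ and $z_1,\dots,z_r$. Its edges are $ev_i$ and $v_iz_i$ for all $i$. The vertex $e$ is strictly above all others. The only further relations between distinct vertices are $z_j\prec v_i$ for $j\ne i+1$.

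\begin{lemma}\label{lem:spider}
For every $r\ge 2$, the tree $T$ is an induced subgraph of an unfolding of $S_r$ with at most $q$ copies.
\end{lemma}
\begin{proof}
We create one copy $C_x$ for each terminal $x$, proceeding from the root star. If the star of $x$ has depth $i$, then $x$ is the vertex $v_i$ of $C_x$, and its hub is the vertex $z_i$ of $C_x$. Start with a copy for one terminal of the root star, and use two operations.
\begin{itemize}
\item To add another terminal $y$ of the star of $x$, glue $C_y$ to $C_x$ at $z_i$. The vertex $v_i$ of $C_y$ is new, and it represents $y$.
\item Suppose a connector joins $x$ to a terminal $y$ of a child star. Glue $C_y$ to $C_x$ at $v_i$. The two copies share $v_i$ and $z_i$, while the vertices $e$, $v_{i+1}$ and $z_{i+1}$ of $C_y$ are new. They represent the connector, $y$, and the hub of $y$.
\end{itemize}
This embeds $T$ as a subgraph. Every edge of the unfolding lies in some copy and is incident with a vertex $v_j$ of that copy. In the first copy, and in a copy made by the first operation, the only such vertex used by $T$ is $v_i$. Its neighbors in the copy are its hub and the unused vertex $e$. In a copy made by the second operation, the only such vertices used by $T$ are $v_i$ and $v_{i+1}$. Their neighbors in the copy are their own hubs and their connector. So the embedding is induced.
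\end{proof}

\begin{lemma}\label{lem:leader}
If $e$ is not dominated by $D_0$, then $\bigcap_{v\in N[e]}\Lambda^*(v)\ne\emptyset$.
\end{lemma}
\begin{proof}
Let $W=N(e)\cap A(e)$. By Lemma~\ref{lem:orient}, each $v\in N[e]\setminus W$ has $e\in A(v)$, so $\Lambda(e)\subseteq\Lambda^*(v)$. It therefore suffices to find a vertex that lies in $\Lambda(v)$ for all $v\in W\cup\{e\}$. If $W$ is empty, $e$ is such a vertex. Assume that $W$ is nonempty.

No $v\in W$ belongs to $D_0$, so each has a neighbor $z(v)$ with $v\notin\Lambda(z(v))$. The set
\[
U=\{e\}\cup W\cup\{z(v):v\in W\}
\]
induces a connected graph and has at most $2L_A+1$ vertices. Let $\preceq$ be its preorder from the application of Lemma~\ref{lem:lists} in line~2. By (a) and Lemma~\ref{lem:orient}, adjacent vertices of $U$ are comparable, and
\[
z(v)\prec v\preceq e\qquad\text{for all } v\in W.
\]
If some $c\in U$ satisfies $c\preceq v$ for all $v\in W$, then also $c\preceq e$, and we are done by (a). Suppose that there is no such $c$. We will find a spider in $U$.

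Call $(v,z)$ a \emph{leg} if $v$ is a minimal element of $W$ and $z\in U$ is a neighbor of $v$ with $z\prec v$. Every minimal element of $W$ has a leg. For any leg we have $z\notin N[e]$. Indeed, $z\prec v\preceq e$ gives $e\notin A(z)$, and in particular $z\ne e$. If $z$ were adjacent to $e$, Lemma~\ref{lem:orient} would put it in $W$, contrary to the minimality of $v$.

Draw an arc from a leg $(v',z')$ to a leg $(v,z)$ when $z\not\preceq v'$. There are no loops. Every leg has an incoming arc, since its vertex $z$ is not below all minimal elements of $W$. Take a shortest directed cycle $(v_1,z_1),\dots,(v_r,z_r)$. Then $r\ge2$, and the cycle has no chords, so
\begin{equation}\label{eq:cycle}
z_j\preceq v_i\quad\Longleftrightarrow\quad j\ne i+1 .
\end{equation}
Let $i\ne j$. If $v_j\preceq v_i$, then $z_{i+1}\preceq v_j\preceq v_i$. If $z_j\preceq z_i$, then $z_j\preceq z_i\preceq v_{j-1}$. Both contradict~\eqref{eq:cycle}. So the vertices $v_i$ are pairwise incomparable, and hence distinct and nonadjacent, and the same holds for the vertices $z_i$. Since $z_j\prec v_j$, it follows that $v_i\not\preceq z_j$ for all $i,j$. All these vertices are below $e$, and strictly so, because $e\preceq v_i$ would give $v_{i+1}\preceq v_i$.

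It remains to exclude an edge $v_iz_j$ with $j\ne i$. Its ends would be comparable, so $z_j\prec v_i$ and $j\ne i+1$. Then $(v_i,z_j)$ is a leg, and
\[
(v_i,z_j)\to(v_{i+1},z_{i+1})\to\dots\to(v_{j-1},z_{j-1})\to(v_i,z_j)
\]
is a directed cycle of length less than $r$, a contradiction.

Thus the restriction of $(G[U],\preceq)$ to $e$ and the vertices $v_i,z_i$ is exactly $S_r$. An unfolding of this restriction is an induced subgraph of the unfolding of $(G[U],\preceq)$ with the same gluing steps. By Lemmas~\ref{lem:spider} and~\ref{lem:lists}(b), $G$ has an induced copy of $T$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:mds} runs in a constant number of rounds and returns a dominating set of size $O(\gamma(G))$, with constants depending only on $\alpha$ and $F$.
\end{lemma}
\begin{proof}
The lists take a constant number of rounds. Leaders exist by Lemma~\ref{lem:leader}, and each is at bounded distance from the vertices that choose it. So lines~3--6 also take a constant number of rounds, and the output is dominating.

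Let $M$ be an MDS and let $L$ bound the list sizes of $\Lambda$. Each vertex of $D_0$ is listed by a vertex of $M$ that dominates it, so $|D_0|\le L|M|$. For a leader $c$, the set $\{v\in M: c\in\Lambda^*(v)\}$ dominates every vertex that chose $c$. Hence
\[
\sum_c|D_c|\le\sum_{v\in M}|\Lambda^*(v)|\le L_AL\,|M| .\qedhere
\]
\end{proof}

\subsection{Small Constants for an Excluded Subgraph}

The constants of Lemma~\ref{lem:lists} are very large. When $F$ is excluded as a subgraph, the leaders can be found directly.

\begin{lemma}\label{lem:subgraph}
Let $F$ be a hub forest with $f\ge 1$ vertices. On graphs with no subgraph $F$, a deterministic algorithm computes a $(16f+4)$-approximation of MDS in $O(f)$ rounds.
\end{lemma}
\begin{proof}
Let $T$ be the hub tree of Lemma~\ref{lem:normal}, and put $k=4f$. Start with $B_0=V(G)$. Let $Z_i$ be the set of vertices with at least $k$ neighbors in $B_i$. An \emph{$i$-arm at $v$} is a path $v,e,u,z$ on four vertices with $u\in B_i$ and $z\in Z_i$. Let $B_{i+1}$ consist of those $v\in B_i$ for which no set of at most $k$ vertices of $G-v$ meets all $i$-arms at $v$. The sets $B_i$ and $Z_i$ decrease with $i$, and each step takes $O(1)$ rounds.

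We claim that $B_f=\emptyset$. Otherwise there is an $(f-1)$-arm, so $Z_{f-1}\ne\emptyset$. We then embed $T$ greedily, placing the hub of a star of depth $j\le f-1$ in $Z_{f-1-j}$ and its terminals in $B_{f-1-j}$. Start with any vertex of $Z_{f-1}$ as the root hub. Until the embedding is complete, fewer than $k$ vertices are used. So a hub in $Z_i$ has an unused neighbor in $B_i$ for its next terminal. Likewise, a terminal $v\in B_{i+1}$ has an $i$-arm $v,e,u,z$ with $e,u,z$ unused. These serve as the connector, the first terminal and the hub of a child star. Hence $G$ contains $T$, and with it $F$, a contradiction.

The \emph{level} of $v$ is the largest $i$ with $v\in B_i$. If $v$ has level $i$ and a neighbor in $Z_i$, it chooses one such neighbor $z(v)$. Otherwise it joins a set $D_0$. Every vertex $w$ has fewer than $k$ neighbors in $D_0$: if $i$ is their smallest level, then they all lie in $B_i$, and $w\notin Z_i$. Therefore $|D_0|\le k\gamma(G)$.

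Let $e$ be a vertex not dominated by $D_0$. Among its neighbors $u$ with $z(u)\ne e$, it takes one of the highest level and chooses the leader $c(e)=z(u)$. If there is no such neighbor, it chooses $c(e)=e$. We finish as in lines~5 and~6 of Algorithm~\ref{alg:mds}.

Fix a vertex $v\notin D_0$, of level $i$. We count the leaders chosen by the vertices of $N[v]$. Since $v\notin B_{i+1}$, a set $Q$ of at most $k$ vertices of $G-v$ meets all $i$-arms at $v$. The vertices $v$ and $z(v)$ contribute at most two leaders. For any other $e\in N[v]$ that chooses a leader, $v$ is one of the neighbors it considers. So $c(e)=z(u)\ne e$ for a neighbor $u$ of $e$ of level at least $i$. If $u=v$ or $z(u)=v$, the leader is $z(v)$ or $v$. Otherwise $v,e,u,z(u)$ is an $i$-arm, so $Q$ contains $e$, $u$ or $z(u)$. The leader is then $c(x)$, $z(x)$ or $x$ for some $x\in Q$.

Thus every closed neighborhood chooses at most $3k+4$ leaders. As in Lemma~\ref{lem:correct}, $\sum_c|D_c|\le(3k+4)\gamma(G)$. The total ratio is at most $4k+4=16f+4$.
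\end{proof}

\section{The Lower Bound and the Dichotomy}

We need hard instances in which every small subgraph is a hub forest.

\begin{lemma}\label{lem:lower}
Let $K\ge2$, $g\ge3$ and $\tau\ge0$ be integers, and put $h=\tau+2$ and $d=(2Kh)^h$. There is a connected graph $G$ with the following properties.
\begin{enumerate}
\item It has arboricity at most two, girth greater than $g$, maximum degree at most $d$, and $d^{O(g+h)}$ vertices.
\item Every forest contained in $G$ is a hub forest, and every edge of $G$ has an end of degree at most $K$.
\item Every randomized $\tau$-round algorithm returns a dominating set of expected size at least $K\gamma(G)/12$ for some assignment of identifiers.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A multigraph.} Put $\beta=Kh$. Let $H_1$ be a star with center $y_1$ and leaves $x_1,\dots,x_\beta$. For $1\le j<h$, let $\Delta_j$ be the maximum degree of $H_j$. Obtain $H_{j+1}$ by adding a vertex $y_{j+1}$ and joining it to every old vertex $v$ by $\Delta_j-\deg_{H_j}(v)$ parallel edges. Put $H=H_h$. Each step multiplies the maximum degree by at most $\beta+j\le2\beta$, so the maximum degree of $H$ is less than $d$. The vertices $x_i$ are independent and form more than half of $H_j$. Hence no $H_j$ is regular, every $y_{j+1}$ receives an edge, and $H$ is connected.

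Apply color refinement to $H$. The coloring $\chi_0$ is constant, and $\chi_{t+1}(v)$ consists of $\chi_t(v)$ and the multiset of the colors $\chi_t(w)$ over all edges $vw$. We claim that $\chi_t$ is constant on $V(H_j)$ whenever $t\le h-j$. We use induction on $t$. Let $t+1\le h-j$. Any two vertices of $H_j$ have exactly $\Delta_j$ edges into $V(H_{j+1})$, where $\chi_t$ is constant. Having equal degrees in $H_{j+1}$, they receive the same number of edges to each of $y_{j+2},\dots,y_h$. So they agree in $\chi_{t+1}$, which proves the claim. In particular, $\chi_{\tau+1}(x_i)=\chi_{\tau+1}(y_1)$ for all $i$.

\medskip\noindent\emph{Connectors and hubs.} Take $K$ disjoint copies of $H$ and call their vertices terminals. Subdivide every edge by a connector. For each $v\in V(H)$, add a hub adjacent to the $K$ copies of $v$. The result $G_0$ is a connected simple bipartite graph of maximum degree at most $d$. The hubs and the copies of $y_1,\dots,y_h$ dominate it, so
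\[
\gamma(G_0)\le(\beta+h)+Kh\le3\beta .
\]

\medskip\noindent\emph{Large girth.} By Theorem~\ref{thm:ES}, followed by a bipartite double cover, there is a $d$-regular bipartite graph $\Gamma$ of girth greater than $\max\{g,2h\}$ with $d^{O(g+h)}$ vertices. Both $G_0$ and $\Gamma$ are bipartite, so their edges can be properly colored with the same $d$ colors. On $V(G_0)\times V(\Gamma)$, join $(a,b)$ to $(a',b')$ when $aa'$ and $bb'$ are edges of the same color. Let $G$ be a component of this graph.

The projection from $G$ to $\Gamma$ is injective on neighborhoods, so the girth of $G$ is at least that of $\Gamma$. The projection to $G_0$ is bijective on neighborhoods. Hence all its fibers have the same size $N$, and $\gamma(G)\le3\beta N$.

Call a vertex of $G$ a terminal, connector or hub according to its image in $G_0$. Every edge joins a terminal to a connector, of degree two, or to a hub, of degree $K$. Each terminal has exactly one hub. This proves property~2, with the terminals colored black. Deleting the connectors leaves disjoint stars, so $G$ is $2$-degenerate, and property~1 follows.

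\medskip\noindent\emph{Indistinguishability.} Apply color refinement to $G$, starting from the three kinds of vertices. By simultaneous induction on $t$, the color after $t$ steps of a terminal over $v\in V(H)$ depends only on $\chi_t(v)$, the same holds for a hub over $v$, and the color of a connector over $vw$ depends only on $\{\chi_t(v),\chi_t(w)\}$. Here we use that all $K$ neighbors of a hub lie over the same vertex of $H$.

When the girth exceeds $2t+1$, the color after $t$ steps determines the rooted ball of radius $t$. So all terminals over $x_1,\dots,x_\beta,y_1$ have isomorphic balls of radius $\tau+1$.

Assign the identifiers by a uniformly random permutation, and let $D$ be the output. Mark a terminal if it or one of its connectors belongs to $D$. At most $2|D|$ terminals are marked. Marking depends only on the ball of radius $\tau+1$, so all terminals over $x_1,\dots,x_\beta,y_1$ are marked with the same probability. A connector over $x_1y_1$ is dominated, so one of its two terminals is marked. The common probability is therefore at least $1/2$. There are $K\beta N$ terminals over the vertices $x_i$, and thus
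\[
\mathbb{E}|D|\ge K\beta N/4\ge K\gamma(G)/12 .
\]
Some assignment of identifiers attains this bound.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:subgraph}]
If $\cF$ contains a hub forest, apply Lemma~\ref{lem:correct} or Lemma~\ref{lem:subgraph}, respectively.

Otherwise let $g\ge3$ be at least the number of vertices of every graph in $\cF$. In a graph $G$ from Lemma~\ref{lem:lower}, every subgraph on at most $g$ vertices is a hub forest. So $G$ contains no member of $\cF$, induced or not, and it has arboricity at most two. Given a constant ratio $\lambda$, fix an integer $K>12\lambda$. For every $\tau\ge2$ we obtain a graph in the class on which $\tau$ rounds do not give ratio $\lambda$, and which satisfies
\[
\log\Delta=O(\tau\log\tau)\qquad\text{and}\qquad\log n=O(\tau^2\log\tau).
\]
Solving for $\tau$ gives the two lower bounds.
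\end{proof}

Say that a graph is \emph{$r$-locally in} a class $\cC$ if each of its balls of radius $r$ induces a member of $\cC$. Bonamy et al.~\cite{BGPW} transfer approximation algorithms to locally well-behaved graphs under an additional bound on the asymptotic dimension. The following corollary determines when a local assumption is enough by itself.

\begin{corollary}\label{cor:local}
Let $\cC$ be any hereditary class of bounded arboricity. The following are equivalent.
\begin{enumerate}
\item Some hub forest does not belong to $\cC$.
\item For some $r$, MDS has a constant factor approximation in a constant number of LOCAL rounds on the graphs that are $r$-locally in $\cC$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\cC$ misses a hub forest, then it misses a hub tree $T$ by Lemma~\ref{lem:normal}. It also has no graph containing $K_{t,t}$ for some $t$. For $r=|V(T)|$, a graph that is $r$-locally in $\cC$ has no induced $T$ and no $K_{t,t}$ subgraph. Theorem~\ref{thm:KP} bounds its arboricity, and Lemma~\ref{lem:correct} applies.

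If $\cC$ contains all hub forests, then for every $r\ge1$ the graphs of Lemma~\ref{lem:lower} with $g=2r+1$ are $r$-locally in $\cC$. They rule out every constant ratio in every constant number of rounds.
\end{proof}

\noindent\textbf{Can the ratio be bounded in terms of the arboricity alone?} On classes with bounded $\nabla_1$ it can, and $\nabla_1$ affects only the number of rounds~\cite{Picavet}. On our classes it cannot. Let $F$ be the double star whose two centers have degree $K+1$, where $K\ge2$. It is a hub forest with $f=2K+2$ vertices. By property~2, the graphs of Lemma~\ref{lem:lower} have no subgraph $F$. So every constant round algorithm has ratio at least $K/12=(f-2)/24$, even at arboricity two. The ratio in Theorem~\ref{thm:subgraph} is thus optimal for these forests up to an absolute constant factor.

\section{Conclusion and Open Problems}

For classes obtained from a bound $\alpha\ge2$ on the arboricity by forbidding finitely many induced subgraphs, one test on the forbidden graphs decides the locality of approximating MDS. If one of them is a hub forest, a constant number of rounds suffices. If none is, the lower bounds of Kuhn, Moscibroda and Wattenhofer apply.

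Our leaders collect unbounded amounts of information, so we obtain no algorithm for the CONGEST model. It is open whether the boundary is the same there. A first test case is a once-subdivided graph with one extra vertex adjacent to all original vertices. We also do not know whether the ratio in Theorem~\ref{thm:main} can be made polynomial in $\alpha$ and the size of the forest. Finally, a classification of all hereditary classes of bounded arboricity remains open. It would have to cover both an excluded hub forest and bounded $\nabla_1$, and neither of these conditions implies the other.

\end{document}
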